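\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\K}{\mathcal K}
\newcommand{\Kh}{\hat{\mathcal K}}
\newcommand{\N}{\mathcal N}
\newcommand{\Dto}{\stackrel{\mathcal D}{\to}}

\begin{document}
\title{Sharp moment and regularization conditions for testing exogeneity in functional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hausman-type statistic of Dorn, Birke and Jentsch for exogeneity of a functional regressor. Their central limit theorem assumes moments of order 128, a regularization parameter with $n\alpha^2\to\infty$, and two summability conditions. We prove a weighted chi-square approximation under six moments and $\liminf n\alpha^{3/2}>0$, without the summability conditions. We require that the cut-off avoids clusters of eigenvalues, which holds for most $\alpha$ and cannot be dropped. Heteroscedastic errors, dependent Fourier coefficients and local alternatives are allowed. A Lyapunov condition is shown to be necessary and sufficient for asymptotic normality, and the limiting variance is corrected. Normality can fail if only the moments of order below six exist, and the exponent $3/2$ cannot be lowered. A multiplier bootstrap is consistent whether or not the limit is normal.
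\end{abstract}

\noindent Keywords and Phrases: endogeneity, functional data, Hausman test, local power, multiplier bootstrap, quadratic forms.

\section{Introduction}

When a functional regressor is correlated with the error, the slope function can still be estimated with the help of an instrument, see \cite{Joh16,FV15,SS}. Instrumental variable (IV) estimators are more variable than their exogenous counterparts, so one would like to test whether they are needed. In finite dimensions this is done by comparing the two estimators \cite{Wu73,Hau78}.

Dorn, Birke and Jentsch \cite{DBJ} carried this idea over to second-order stationary curves. Following \cite{MS05}, their statistic $T_n$ measures the difference between the spectral cut-off estimators of \cite{Joh09,Joh16} in the empirical prediction norm. For centered data, their main result \cite[Theorem 2.1]{DBJ} asserts that under exogeneity
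\begin{equation}\label{old}
\frac n{t_n}(T_n-\mathfrak R_n)\Dto\N(0,\mathfrak V),
\end{equation}
with constants recalled in Section \ref{se:model}. It assumes moments of order 128, the rate $n\alpha^2\to\infty$, a Lyapunov condition, and the convergence of two series involving the slope and the eigenvalues. All our comparisons refer to the arXiv version of \cite{DBJ}. We know of no later sharpening of this theorem. Recent work treats other problems, such as hypotheses on the slope under endogeneity \cite{Seo26} and exogeneity in nonparametric IV regression \cite{SY26}.

An improvement of \eqref{old} has to take the following fact into account.

\begin{prop}\label{pr:old}
There is a Gaussian model with two regularization sequences, both satisfying all hypotheses of \cite[Theorem 2.1]{DBJ}, such that the left side of \eqref{old} converges in distribution to $\N(0,2\mathfrak V)$ for the first and in probability to $-\infty$ for the second.
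\end{prop}

The first effect is a missing factor. The second occurs when many eigenvalues lie at the cut-off, and we exclude it by a margin condition. We then show that $nT_n$ is close in distribution to the squared norm of a Gaussian vector, under the null hypothesis and under local alternatives. Six moments replace 128, the rate $\liminf n\alpha^{3/2}>0$ replaces $n\alpha^2\to\infty$, and neither the two series nor the Lyapunov condition is needed. The Lyapunov condition turns out to characterize asymptotic normality. Examples show that this characterization needs six moments and that the exponent $3/2$ is optimal.

Chi-square mixture approximations for the squared norm of a sample mean are known. Our treatment of the leading term is a variant of the argument of Xu, Zhang and Wu \cite{XZW}, and bootstrap results for such norms are in \cite{Pou15,FK}. The main work here is the reduction of $T_n$ to this leading term, since $T_n$ involves estimated denominators, a random set of frequencies and an empirical covariance operator. We carry it out using only moments of single Fourier coefficients. A consequence of Bessel's inequality (Lemma \ref{le:bessel}) takes the place of independence between frequencies.

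Section \ref{se:model} contains the model and the main theorem, and Section \ref{se:boot} the bootstrap. Section \ref{se:gen} treats still smaller regularization parameters and unknown means. The examples are stated in Section \ref{se:sharp}. The longer proofs are in the Appendix.

\section{Model and test statistic}\label{se:model}

We observe i.i.d.\ copies $(X_i,W_i,Y_i)$, $i=1,\dots,n$, of $(X,W,Y)$, where
\begin{equation}
Y=\langle\beta,X\rangle+U,\qquad EU=0,\quad EU^2=\sigma^2 .
\end{equation}
The slope $\beta$, the regressor $X$ and the instrument $W$ are real-valued elements of $L_2([0,1])$. The hypotheses are
\[
H_0:\ E[UX]=0\qquad\text{and}\qquad H_1:\ E[UX]\ne0\quad\text{in }L_2([0,1]).
\]
The law of $(X,W,Y)$ may depend on $n$, unless we speak of a \emph{fixed model}. Let $\phi_k(t)=e^{2\pi\mathrm ikt}$ and $[f]_k=\langle f,\phi_k\rangle$ for $k\in\mathbb Z$.

\begin{Assumption}\label{as:stat}
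$X$ and $W$ are centered, $E\|X\|^2+E\|W\|^2<\infty$ and $E[UW]=0$. For all $k,l\in\mathbb Z$,
\[
E[X]_k\overline{[X]_l}=x_k\delta_{kl},\quad E[W]_k\overline{[W]_l}=w_k\delta_{kl},\quad E[W]_k\overline{[X]_l}=c_k\delta_{kl},\quad c_k\ne0 .
\]
\end{Assumption}

This is second-order stationarity in the form used in \cite{Joh16,DBJ}. Write $P_n$ for the sample average and put
\[
\hat x_k=P_n|[X]_k|^2,\qquad \hat w_k=P_n|[W]_k|^2,\qquad \hat c_k=P_n\big([W]_k\overline{[X]_k}\big).
\]
Let $\lambda_k=|c_k|^2/w_k\le x_k$, $\gamma_k=1+|2\pi k|$ and $\nu\in\mathbb R$, and define
\[
\ell_k=\min\{\lambda_k\gamma_k^{-\nu},w_k\},\qquad \hat\ell_k=\min\{|\hat c_k|^2\hat w_k^{-1}\gamma_k^{-\nu},\hat w_k\}.
\]
Throughout, $0/0=0$. For a regularization parameter $\alpha=\alpha_n>0$, the selected frequencies are $\Kh=\{k:\hat\ell_k\ge\alpha\}$. The estimators and the statistic of \cite{DBJ} are
\begin{gather*}
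\hat\beta_{IV}=\sum_{k\in\Kh}\frac{P_n(Y[W]_k)}{\hat c_k}\phi_k,\qquad
\hat\beta=\sum_{k\in\Kh}\frac{P_n(Y[X]_k)}{\hat x_k}\phi_k,\\
T_n=\frac1n\sum_{i=1}^n|\langle\hat\beta_{IV}-\hat\beta,X_i\rangle|^2 .
\end{gather*}

We work with the standardized quantities
\[
\xi_k=\frac{[X]_k}{\sqrt{x_k}},\qquad D_k=\sqrt{x_k}\Big(\frac{[W]_k}{c_k}-\frac{[X]_k}{x_k}\Big),\qquad a_k=\frac{x_k}{\lambda_k}-1 .
\]
Assumption \ref{as:stat} gives
\begin{equation}\label{orth}
E\xi_k\bar\xi_l=\delta_{kl},\qquad ED_k\bar D_l=a_k\delta_{kl},\qquad ED_k\bar\xi_l=0 .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\zeta\|_p=(E|\zeta|^p)^{1/p}$.

\begin{Assumption}\label{as:mom}
There is a constant $\eta$, independent of $n$ and $k$, such that
\[
\|Y\|_6\le\eta,\qquad \|\xi_k\|_6\le\eta,\qquad \|D_k\|_6\le\eta\sqrt{a_k},\qquad \Var(U\mid X,W)\ge1/\eta\ \text{ a.s.}
\]
\end{Assumption}

In a fixed model the bound on $Y$ amounts to $EU^6<\infty$, because $\|\langle\beta,X\rangle\|_6\le\eta\|\beta\|(\sum_kx_k)^{1/2}$. The bound on $D_k$ always holds for Gaussian $(X,W)$. If $\lambda_k/x_k$ stays bounded away from one, it follows from bounded sixth moments of $\xi_k$ and $[W]_k/\sqrt{w_k}$. The moment conditions are then those of \cite{DBJ} with 6 in place of 128. The variance bound is weaker than independence of $U$ and $(X,W)$.

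Put $b_k=E[Y\xi_k]$ and
\[
e_k=Y-b_k\bar\xi_k,\qquad Z_k=e_kD_k,\qquad \theta_k=EZ_k=-E[U\xi_k].
\]
Thus $H_0$ holds if and only if all $\theta_k$ vanish. Define
\[
\K_n=\{k:\ell_k\ge\alpha\},\qquad \K_n^+=\{k:\ell_k\ge\alpha/2\},\qquad t_n^2=\sum_{k\in\K_n}a_k^2 .
\]
Our $\K_n$ reflects both thresholds in the estimators. It is the set used in \cite{DBJ} whenever the threshold on $w_k$ is not binding. Let $Z=(Z_k)_{k\in\K_n}$ and
\[
\mu_n=\sqrt n\,EZ,\qquad S_n=\sqrt n\,(P_nZ-EZ),\qquad r_n=t_n+|\mu_n|^2 .
\]
Let $\Sigma_n$ be the covariance matrix of $Z$, and let $s_n=\|\Sigma_n\|_{HS}$ be its Hilbert--Schmidt norm. Lemma \ref{le:sigma} shows that $s_n\asymp t_n$.

All vectors that occur satisfy $z_{-k}=\bar z_k$. Such vectors form a real Euclidean space with inner product $z^*z'$, and Gaussian vectors are understood in this space. Eigenvalues, traces and norms of operators may be computed from their complex matrices.

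The regularization enters through the following quantities. With $\epsilon_k^2=(1+a_k)/n$, let
\begin{gather*}
N_n=\sum_{k\in\mathbb Z}\frac{x_k}{\max\{\lambda_k,\alpha\gamma_k^\nu\}},\qquad K_n=\#\K_n^+,\qquad p_k=\frac{\epsilon_k^2}{\epsilon_k^2+\log^2(\ell_k/\alpha)},\\
M_n=\sum_{k\in\K_n^+}p_k\min\Big\{1,\frac{a_k+n|\theta_k|^2}{r_n}\Big\}.
\end{gather*}
The definitions imply
\begin{equation}\label{KN}
\max\{K_n,t_n\}\le\sum_{k\in\K_n^+}(1+a_k)\le2N_n .
\end{equation}

\begin{Assumption}\label{as:reg}
We have $t_n>0$ and
\[
\text{(i) } N_n=o(n),\qquad \text{(ii) } K_n=o(n^{2/3}),\qquad \text{(iii) } M_n=o(1).
\]
\end{Assumption}

Part (iii) is the margin condition. The relative error of $\hat\ell_k$ is of order $\epsilon_k$, so (iii) says that the frequencies within sampling error of the cut-off carry little weight. The next result shows when Assumption \ref{as:reg} holds.

\begin{prop}\label{pr:suff}
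Consider a fixed model satisfying Assumption \ref{as:stat} in which some $a_k$ is positive, and let $\alpha\to0$.
\begin{itemize}
\item[(a)] If $\nu\ge0$, then $N_n=o(1/\alpha)$. In particular, $\liminf n\alpha^{3/2}>0$ implies $N_n=o(n^{2/3})$, and hence (i) and (ii).
\item[(b)] Suppose $H_0$ and $N_n\log^2n=o(n)$. Then $M_n$, computed with $\alpha e^y$ in place of $\alpha$, tends to zero in Lebesgue measure on $y\in[0,1]$.
\item[(c)] Suppose $H_0$ and (i). If $a_k\asymp k^a$ with $a\ge0$ and $k\log(\ell_k/\ell_{k+1})\ge c>0$ for all large $k$, then (iii) holds.
\item[(d)] Suppose $H_1$ and (i). Then (iii) holds and $|\mu_n|^2/t_n\to\infty$.
\end{itemize}
\end{prop}

We can now state the main result.

\begin{theo}\label{th:main}
Under Assumptions \ref{as:stat}--\ref{as:reg},
\begin{equation}\label{expansion}
nT_n=|S_n+\mu_n|^2+o_P(r_n).
\end{equation}
If $|\mu_n|^2=O(t_n)$, in particular under $H_0$, then with $G_n\sim\N(0,\Sigma_n)$,
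\begin{equation}\label{approx}
\sup_{z\in\mathbb R}\big|P(nT_n\le z)-P(|G_n+\mu_n|^2\le z)\big|\to0 .
\end{equation}
\end{theo}

\begin{proof}
The auxiliary results used here are stated in Appendix \ref{ap:A}. Let $v_k=\sqrt{nx_k}\,[\hat\beta_{IV}-\hat\beta]_k$, $\xi=(\xi_k)_{k\in\K_n^+}$ and $H=P_n\xi\xi^*-I$. Vectors and matrices indexed by $\K_n$ are extended by zeros. With probability tending to one, $\Kh\subset\K_n^+$ by Proposition \ref{pr:lin}. In that case, with $\varrho=v-S_n$,
\[
nT_n=P_n|\xi^*v|^2=|v|^2+S_n^*HS_n+2\varrho^*HS_n+\varrho^*H\varrho .
\]
Proposition \ref{pr:lin} gives $|v|^2=|S_n+\mu_n|^2+o_P(r_n)$ and $|\varrho|^2=O_P(r_n)$. By Proposition \ref{pr:gram}, the last three terms are therefore $o_P(r_n)$. This proves \eqref{expansion}. If $r_n=O(t_n)$, then \eqref{approx} follows from Proposition \ref{pr:gauss} and Lemma \ref{le:chi}(a).
\end{proof}

The Lyapunov condition of \cite{DBJ} is $t_n^{-4}\sum_{k\in\K_n}a_k^4\to0$. It is equivalent to
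\begin{equation}\label{lyap}
\max_{k\in\K_n}a_k=o(t_n).
\end{equation}

\begin{cor}\label{co:normal}
Let Assumptions \ref{as:stat}--\ref{as:reg} hold, and let $Y^6$ be uniformly integrable in $n$, as it is in a fixed model. If \eqref{lyap} holds and $|\mu_n|^2=O(t_n)$, then
\[
\frac{nT_n-\tr\Sigma_n-|\mu_n|^2}{\sqrt2\,s_n}\Dto\N(0,1).
\]
Conversely, if under $H_0$ some deterministic centering and scaling of $T_n$ converges to $\N(0,1)$, then \eqref{lyap} holds.
\end{cor}

\begin{proof}
By Lemma \ref{le:sigma}, \eqref{lyap} is equivalent to $\|\Sigma_n\|_{op}=o(s_n)$. By Lemma \ref{le:chi}(b) and convergence of types, this is equivalent to asymptotic normality of $|G_n|^2$, which then holds with centering $\tr\Sigma_n$ and scale $\sqrt2s_n$. It also implies $\Var(\mu_n^*G_n)\le\|\Sigma_n\|_{op}|\mu_n|^2=o(t_n^2)$. Now apply \eqref{approx}.
\end{proof}

For instance, there is no normal limit if $a_k$ grows exponentially and $\K_n$ is an interval, whereas Theorem \ref{th:main} still applies. The constants in \eqref{old} are $\mathfrak V=(EY^2)^2$ and $\mathfrak R_n=n^{-1}EY^2\sum_{k\in\K_n}a_k$. They appear in the following special case, which includes Gaussian models.

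\begin{cor}\label{co:indep}
Let $H_0$, Assumptions \ref{as:stat}--\ref{as:reg} and \eqref{lyap} hold. If $U$ and the pairs $([X]_k,[W]_k)$, $k\ge0$, are mutually independent, then
\[
\frac n{t_n}(T_n-\mathfrak R_n)\Dto\N(0,2\mathfrak V).
\]
\end{cor}

If the law depends on $n$, this is to be read after division by $\mathfrak V^{1/2}$.

\begin{proof}
Write $Y=U+\sum_{j\ge0}Y^{(j)}$ with $Y^{(j)}=\sum_{|k|=j}b_k\bar\xi_k$. Then $e_k=Y-Y^{(|k|)}+f_k$, where $f_k=\bar b_k\xi_kI\{k\ne0\}$. By \eqref{orth}, the variables $D_k$, $f_kD_k$ and $Y^{(|k|)}D_k$ are centered. Expanding the product and using independence gives $EZ_k\bar Z_l=0$ for $|k|\ne|l|$. For $|k|=|l|$,
\[
EZ_k\bar Z_l=E(Y-Y^{(|k|)})^2a_k\delta_{kl}+Ef_k\bar f_lD_k\bar D_l=EY^2a_k\delta_{kl}+O(|b_k|^2a_k).
\]
Since $\sum_k|b_k|^2\le EY^2$, these error terms sum to $O(\max_{\K_n}a_k)=o(t_n)$. Hence $\tr\Sigma_n=n\mathfrak R_n+o(t_n)$ and $s_n=t_nEY^2+o(t_n)$, and also $\|\Sigma_n\|_{op}=o(t_n)$. Apply \eqref{approx} and Lemma \ref{le:chi}(b).
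\end{proof}

In general $n\mathfrak R_n$ is not the right centering. Multiply a Gaussian triple $(X,W,U)$ by an independent factor $R$ that is bounded, bounded away from zero and has $ER^2=1$. Then $\mathfrak R_n$ and $\mathfrak V$ do not change, while $\Sigma_n$ is multiplied by $ER^4$. Critical values should therefore adapt to $\Sigma_n$.

\section{Bootstrap consistency}\label{se:boot}

We apply the wild bootstrap (see \cite{Mam93}) to estimates of the variables $Z_k$.

\begin{description}
\item[Step 1.] For $k\in\Kh$ and $i=1,\dots,n$ compute
\[
\hat Z_{i,k}=\sqrt{\hat x_k}\,\Big(Y_i-[\hat\beta]_k\overline{[X_i]_k}\Big)\Big(\frac{[W_i]_k}{\hat c_k}-\frac{[X_i]_k}{\hat x_k}\Big).
\]
\item[Step 2.] Draw independent standard normal $V_1,\dots,V_n$ and set
\[
T_n^*=\sum_{k\in\Kh}\Big|\frac1n\sum_{i=1}^nV_i\hat Z_{i,k}\Big|^2 .
\]
\item[Step 3.] For a level $\gamma\in(0,1)$, reject $H_0$ if $T_n>q^*_{1-\gamma}$. Here $q^*_{1-\gamma}$ is the $(1-\gamma)$-quantile of $T_n^*$ under the conditional law $P^*$ given the data.
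\end{description}

\begin{theo}\label{th:boot}
Let Assumptions \ref{as:stat}--\ref{as:reg} hold, and let $q_n$ be the $(1-\gamma)$-quantile of $|G_n|^2$.
\begin{itemize}
\item[(a)] If $|\mu_n|^2=O(t_n)$, then $\sup_z|P^*(nT_n^*\le z)-P(|G_n|^2\le z)|\to0$ in probability, and
\[
P(T_n>q^*_{1-\gamma})=P(|G_n+\mu_n|^2>q_n)+o(1).
\]
In particular, the rejection probability tends to $\gamma$ under $H_0$.
\item[(b)] If $|\mu_n|^2/t_n\to\infty$, then $P(T_n>q^*_{1-\gamma})\to1$.
\end{itemize}
\end{theo}

The test thus detects endogeneity once $\sum_{k\in\K_n}|E[U\xi_k]|^2$ is of larger order than $t_n/n$. By Proposition \ref{pr:suff}(d), this includes fixed alternatives. In the setting of Corollary \ref{co:normal} with \eqref{lyap}, the local power is $\Phi\big(|\mu_n|^2/(\sqrt2s_n)-\Phi^{-1}(1-\gamma)\big)+o(1)$.

\section{Generalization to smaller regularization parameters and unknown means}\label{se:gen}

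With two more moments, Assumption \ref{as:reg}(ii) can be removed if the empirical covariance operator in $T_n$ is replaced by its diagonal. Let
\[
\tilde T_n=\sum_{k\in\Kh}\hat x_k\,\big|[\hat\beta_{IV}-\hat\beta]_k\big|^2 .
\]

\begin{theo}\label{th:diag}
If Assumption \ref{as:mom} holds with $\|\cdot\|_8$ in place of $\|\cdot\|_6$, then Theorems \ref{th:main} and \ref{th:boot} and both corollaries hold for $\tilde T_n$ without Assumption \ref{as:reg}(ii).
\end{theo}

In the setting of Proposition \ref{pr:suff}(a), part (i) already follows from $\liminf n\alpha>0$. Unknown means require no bias correction.

\begin{prop}\label{pr:mean}
Let $X$ and $W$ have arbitrary means, and let the assumptions hold for $(X-EX,W-EW,Y-EY)$. If all statistics are computed from the data centered at their sample means, then Theorems \ref{th:main}, \ref{th:boot} and \ref{th:diag} and both corollaries remain true.
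\end{prop}

\section{Sharpness of the assumptions}\label{se:sharp}

In all four examples below, $H_0$ and Assumption \ref{as:stat} hold, $\nu=0$, and $U$ is standard normal and independent of $(X,W)$. In (a)--(c) the model is fixed, $a_k=1$ for all $k$, and $d=\#\K_n\to\infty$, so \eqref{lyap} holds.

\begin{theo}\label{th:sharp}
\begin{itemize}
\item[(a)] There is a model in which the moment bounds of Assumption \ref{as:mom} hold for every order $p<6$, Assumption \ref{as:reg} holds and $n\alpha^2\to\infty$, but no centering and scaling of $T_n$ converges to $\N(0,1)$.
\item[(b)] For every $0<\vartheta<3/2$ there is a model satisfying Assumption \ref{as:mom} with moments of every order and Assumption \ref{as:reg}(i),(iii), in which $n\alpha^\vartheta\to\infty$, $K_n\asymp d\asymp n^{2/3}$, $\Sigma_n=I$ and
\[
\frac{nT_n-d-d^2/n}{\sqrt{2d}}\Dto\N(0,1).
\]
Since $d^2/n\asymp\sqrt d$, the approximation \eqref{approx} fails.
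\item[(c)] There is a Gaussian model satisfying Assumptions \ref{as:mom} and \ref{as:reg}(i),(ii) and $n\alpha^2\to\infty$, in which $\Sigma_n=I$ but $nT_n/d\to3/4$ in probability.
\item[(d)] There is a sequence of Gaussian models satisfying Assumptions \ref{as:mom} and \ref{as:reg}(ii),(iii) and $N_n=O(n)$, for which \eqref{approx} fails.
\end{itemize}
\end{theo}

Hence the order six is optimal in Corollary \ref{co:normal}. In Assumption \ref{as:reg}, neither of the rates in (i) and (ii) can be relaxed from $o$ to $O$, and (iii) cannot be omitted.

\section{Concluding remarks}

We have obtained the null and local distribution of $T_n$ under six moments and in an optimal range of regularization parameters, together with a consistent bootstrap. Three limitations should be noted. If $\lambda_k/x_k$ comes arbitrarily close to one, our bound on $D_k/\sqrt{a_k}$ does not follow from the moment conditions of \cite{DBJ}. Theorem \ref{th:sharp}(a) concerns normality, and it does not exclude \eqref{approx} under fewer moments in a smaller range of $\alpha$. Finally, we make no claim about the residual bootstraps of \cite{DBJ} or about a data-driven choice of $\alpha$.

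\appendix

\section{Auxiliary results for the proof of Theorem \ref{th:main}}\label{ap:A}

Assumptions \ref{as:stat} and \ref{as:mom} are in force in Appendices \ref{ap:A}--\ref{ap:D}, and constants $C$ depend only on $\eta$ there. We drop the index $n$ from $t_n,s_n,r_n,K_n,N_n,S_n,\mu_n,\Sigma_n,G_n$, and we put $\Delta=K^{3/2}/n$. Assumption \ref{as:reg}(ii) says that $\Delta\to0$. The vector $v$ and the matrix $H$ are those in the proof of Theorem \ref{th:main}.

\begin{prop}\label{pr:lin}
Under Assumption \ref{as:reg}(i),(iii), we have $P(\Kh\subset\K_n^+)\to1$,
\[
|v-S-\mu|^2=o_P(r)\qquad\text{and}\qquad|v|^2-|S+\mu|^2=o_P(r).
\]
\end{prop}

\begin{prop}\label{pr:gram}
If $\Delta\to0$, then $\|H\|_{op}=o_P(1)$, $|HS|^2=o_P(t)$ and $S^*HS=o_P(t)$.
\end{prop}

\begin{prop}\label{pr:gauss}
If $\Delta\to0$, then for all deterministic vectors $m=m_n$ with $|m|^2=O(t)$,
\[
\sup_z\big|P(|S+m|^2\le z)-P(|G+m|^2\le z)\big|\to0 .
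\]
\end{prop}

\section{Auxiliary results}

We use two classical inequalities for independent centered variables $\zeta_i$. For scalars and $p\ge2$, Rosenthal's inequality \cite{Ros70} states
\begin{equation}\label{ros}
E\Big|\sum_i\zeta_i\Big|^p\le C_p\Big\{\Big(\sum_iE|\zeta_i|^2\Big)^{p/2}+\sum_iE|\zeta_i|^p\Big\}.
\end{equation}
In a Euclidean space of any dimension we have the von Bahr--Esseen inequality
\begin{equation}\label{vbe}
E\Big|\sum_i\zeta_i\Big|^{3/2}\le2^{3/2}\sum_iE|\zeta_i|^{3/2}.
\end{equation}
Indeed, symmetrization and Jensen's inequality bound the left side by $2^{3/2}E(\sum_i|\zeta_i|^2)^{3/4}$.

Let $Z^0=Z-EZ$. By Bessel's inequality $\sum_k|b_k|^2\le EY^2$, so $\|e_k\|_6\le C$ and $\|Z_k\|_3\le C\sqrt{a_k}$. Also $\sum_{\K_n}a_k\le\sqrt K\,t$. Minkowski's inequality therefore gives
\begin{equation}\label{mom}
\big\||\xi|^2\big\|_3\le CK,\qquad \big\||z|^2\big\|_{3/2}\le C\sqrt K\,t\quad\text{for }z\in\{Z,Z^0,G\}.
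\end{equation}
For averages of $n$ independent copies of such a $z$, \eqref{vbe} then yields
\begin{equation}\label{lln}
E\big|P_n|z|^2-E|z|^2\big|+E\|P_nzz^*-Ezz^*\|_{HS}\le C\Delta^{1/3}t .
\end{equation}

\begin{lemma}\label{le:bessel}
Let $\zeta$ be a finite random vector with $E\zeta_k\bar\zeta_l=m_k\delta_{kl}$ and $\|\zeta_k\|_6\le\eta\sqrt{m_k}$. For every real random variable $f$ and every Hermitian matrix $A$,
\[
\|E[f\zeta\zeta^*]\|_{HS}\le\eta\|f\|_3\Big(\sum_km_k^2\Big)^{1/2},\qquad
\|\zeta^*A\zeta\|_{3/2}\le\eta\|A\|_{HS}\Big(\sum_km_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that all $m_k$ are positive. The matrix $F_{kl}=E[f\zeta_k\bar\zeta_l]/\sqrt{m_km_l}$ is Hermitian. By the inequalities of Bessel and H\"older,
\[
\sum_l|F_{kl}|^2\le\|f\zeta_k\|_2^2/m_k\le\eta^2\|f\|_3^2 .
\]
Since $2m_km_l\le m_k^2+m_l^2$, we have $\sum_{k,l}m_km_l|F_{kl}|^2\le\sum_km_k^2\sum_l|F_{kl}|^2$. This proves the first bound. The second follows by duality from $E[f\zeta^*A\zeta]=\tr(A\,E[f\zeta\zeta^*])$.
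\end{proof}

\begin{lemma}\label{le:sigma}
We have $t/\eta\le s\le\|EZZ^*\|_{HS}\le Ct$. With $a_{\max}=\max_{\K_n}a_k$ and any $L\ge1$,
\[
a_{\max}/\eta\le\|\Sigma\|_{op}\le CL^2a_{\max}+C\|Y^2I\{|Y|>L\}\|_3\,t .
\]
\end{lemma}

\begin{proof}
Let $D=(D_k)_{k\in\K_n}$. The vector $Z-UD$ is a function of $(X,W)$. Hence, in the order of nonnegative definite matrices,
\[
\Sigma\succeq E[\Var(U\mid X,W)DD^*]\succeq\eta^{-1}\operatorname{diag}(a_k),
\]
which gives both lower bounds. Next, $Z=YD-Z'$ with $Z_k'=b_k\bar\xi_kD_k$, so
\[
\Sigma\preceq EZZ^*\preceq2E[Y^2DD^*]+2EZ'Z'^* .
\]
The trace of the last matrix is at most $C\sum_{\K_n}|b_k|^2a_k\le Ca_{\max}$. Lemma \ref{le:bessel} with $f=Y^2$ gives the Hilbert--Schmidt bound. For the operator norm, use $Y^2\le L^2+Y^2I\{|Y|>L\}$ and apply the lemma to the second summand.
\end{proof}

The next lemma collects known facts about Gaussian quadratic forms; compare \cite{XZW}. From now on $g_0,g_1,\dots$ are independent standard normal variables.

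\begin{lemma}\label{le:chi}
\begin{itemize}
\item[(a)] For all deterministic $m$, $z\in\mathbb R$ and $\delta>0$, $P\big(\big||G+m|^2-z\big|\le\delta t\big)\le C\sqrt\delta$.
\item[(b)] Every subsequence has a further subsequence along which the decreasingly ordered eigenvalues of $\Sigma/s$ converge to limits $\kappa_1\ge\kappa_2\ge\dots$, and
\[
\frac{|G|^2-\tr\Sigma}s\Dto\sum_{j\ge1}\kappa_j(g_j^2-1)+\Big(2-2\sum_{j\ge1}\kappa_j^2\Big)^{1/2}g_0 .
\]
The limit law is continuous and its support is an interval. It is normal if and only if $\kappa_1=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \cite{CW01}, a nonzero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $P(|Q|\le\delta\|Q\|_2)\le C\sqrt\delta$ with an absolute constant. Since $\Var|G+m|^2\ge2s^2$, part (a) follows.

For (b), choose the subsequence by a diagonal argument. The $j$th eigenvalue of $\Sigma/s$ is at most $j^{-1/2}$. So the terms with $j>J$ in the spectral decomposition of $(|G|^2-\tr\Sigma)/s$ have third absolute moments summing to $O(J^{-1/2})$. By Lyapunov's bound, their sum can be replaced by a normal variable of the same variance, with error $O(J^{-1/2})$ for smooth test functions. Let $n\to\infty$ and then $J\to\infty$. The limit has a nondegenerate normal or chi-square variable as an independent summand, and its fourth cumulant is $48\sum_j\kappa_j^4$. This gives the remaining claims.
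\end{proof}

We now control the estimated eigenvalues. Let $\omega_k=[W]_k/\sqrt{w_k}$. Then $|\omega_k|=|\xi_k+D_k|/\sqrt{1+a_k}$, so $\|\omega_k\|_6\le2\eta$. Define
\[
h_k=\big|P_n|\xi_k|^2-1\big|+\big|P_n|\omega_k|^2-1\big|+|P_n(e_k\xi_k)|+\sqrt{1+a_k}\,\frac{|P_n(\bar\xi_kD_k)|}{\sqrt{a_k}} .
\]
Since $\hat c_k/c_k=P_n(\bar\xi_k(\xi_k+D_k))$, each of $\hat x_k/x_k$, $\hat w_k/w_k$ and $\hat c_k/c_k$ is within $h_k$ of one.

\begin{lemma}\label{le:event}
There is an event $\Omega$ with $P(\Omega^c)\le CN/n$ on which $\Kh\subset\K_n^+$ and $\max_{\K_n^+}h_k\le1/4$. Moreover, for $k\in\K_n^+$,
\[
\|h_kI_\Omega\|_6\le C\epsilon_k,\qquad \big\|I_\Omega I\{k\in\Kh\triangle\K_n\}\big\|_3\le Cp_k .
\]
\end{lemma}

\begin{proof}
\emph{Truncation.} Each of the four terms of $h_k$ has the form $|P_n\zeta|$, with $\zeta$ centered and $\|\zeta\|_3\le C\sqrt{1+a_k}$. Let $\Omega_1$ be the event that $|\zeta_i|\le n^{2/3}\|\zeta\|_3$ for all $i\le n$, all four terms and all $k\in\K_n^+$. By Markov's inequality, $P(\Omega_1^c)\le4K/n$. If $\|\zeta\|_3=1$, then $\zeta'=\zeta I\{|\zeta|\le n^{2/3}\}$ satisfies $|E\zeta'|\le n^{-4/3}$ and $E|\zeta'|^6\le n^2$. So $\|P_n\zeta'\|_6\le Cn^{-1/2}$ by \eqref{ros}. It follows that $\|h_kI_{\Omega_1}\|_6\le C\epsilon_k$, and by \eqref{KN},
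\[
P\Big(\Omega_1,\ \max_{\K_n^+}h_k>1/4\Big)\le C\sum_{\K_n^+}\epsilon_k^2\le CN/n .
\]

\emph{Frequencies outside $\K_n^+$.} Let $k\notin\K_n^+$ and $\alpha'=\alpha\gamma_k^\nu$. We claim that
\begin{equation}\label{false}
P(k\in\Kh)\le\frac{Cx_k}{n\max\{\lambda_k,\alpha'\}} .
\end{equation}
Suppose first that $\lambda_k\ge\alpha'/2$. Then $w_k<\alpha/2$, and $k\in\Kh$ forces $\hat w_k\ge2w_k$. This has probability at most $C/n$, which suffices because $x_k\ge\lambda_k$.

Now let $\lambda_k<\alpha'/2$ and $\mathcal E=\{\hat w_k<3w_k/4\}$, so that $P(\mathcal E)\le C/n$. Outside $\mathcal E$, the event $k\in\Kh$ forces
\[
|\hat c_k-c_k|\ge\big(\sqrt{3/4}-\sqrt{1/2}\big)\sqrt{\alpha'w_k}.
\]
This has probability at most $Cx_k/(n\alpha')$, since $E|\hat c_k-c_k|^2\le Cx_kw_k/n$. Furthermore, $k\in\Kh$ implies $\hat x_k\ge\alpha'$, because $|\hat c_k|^2\le\hat x_k\hat w_k$. Therefore
\[
\alpha'P(k\in\Kh,\mathcal E)\le E[\hat x_kI_{\mathcal E}]\le x_kP(\mathcal E)+\|\hat x_k-x_k\|_2P(\mathcal E)^{1/2}\le Cx_k/n .
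\]
This proves \eqref{false}, using only fourth moments. Summing over $k$ gives $P(\Kh\not\subset\K_n^+)\le CN/n$.

\emph{Frequencies in $\K_n^+$.} Let $\Omega=\Omega_1\cap\{\max_{\K_n^+}h_k\le1/4\}\cap\{\Kh\subset\K_n^+\}$. On $\Omega$ we have $|\log(\hat\ell_k/\ell_k)|\le4h_k$. Thus $k\in\Kh\triangle\K_n$ implies $|\log(\ell_k/\alpha)|\le4h_k$, and so
\[
I\{k\in\Kh\triangle\K_n\}\le\frac{\epsilon_k^2+16h_k^2}{\epsilon_k^2+\log^2(\ell_k/\alpha)}\quad\text{on }\Omega .
\]
Taking $L^3$-norms completes the proof.
\end{proof}

\begin{lemma}\label{le:pert}
Let Assumption \ref{as:reg}(i),(iii) hold. For $k\in\K_n^+$ let $u_k,y_k$ be random elements of a normed space, and let $A_k\ge0$ satisfy $\|A_k\|_3^2\le C(a_k+n|\theta_k|^2)$. Suppose that on $\Omega$,
\[
|y_k|\le A_k,\qquad|u_k-y_k|\le Ch_kA_k .
\]
Then $u_k'=u_kI\{k\in\Kh\}$ and $y_k'=y_kI\{k\in\K_n\}$ satisfy
\[
\sum_{k\in\K_n^+}\Big(|u_k'-y_k'|^2+\big||u_k'|^2-|y_k'|^2\big|\Big)=o_P(r).
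\]
\end{lemma}

\begin{proof}
On $\Omega$ the sum is at most $C(R_1+R_2)$, where $R_1=\sum_{\K_n}h_kA_k^2$ and $R_2=\sum_{\Kh\triangle\K_n}A_k^2$. By H\"older's inequality, the Cauchy--Schwarz inequality and \eqref{KN},
\[
E[I_\Omega R_1]\le C\sum_{\K_n}\epsilon_k(a_k+n|\theta_k|^2)\le C\sqrt{N/n}\;r=o(r).
\]
For the second term,
\[
E[I_\Omega\min\{1,R_2/r\}]\le\sum_{\K_n^+}\big\|I_\Omega I\{k\in\Kh\triangle\K_n\}\big\|_3\,\big\|\min\{1,A_k^2/r\}\big\|_{3/2}\le CM_n .
\qedhere
\]
\end{proof}

\section{Proofs of the results in Appendix \ref{ap:A}}

\subsection{Proof of Proposition \ref{pr:lin}}

We work on $\Omega$ and take $k\in\K_n^+$. Let $\hat b_k=P_n(Y\xi_k)/P_n|\xi_k|^2$. Then $\hat b_k-b_k=P_n(e_k\xi_k)/P_n|\xi_k|^2$, so $|\hat b_k-b_k|\le2h_k$. We have $v_k=u_kI\{k\in\Kh\}$ with
\[
u_k=\sqrt n\Big\{\frac{c_k}{\hat c_k}P_n\big(Y(\xi_k+D_k)\big)-\hat b_k\Big\}
=\frac{c_k}{\hat c_k}\sqrt n\,P_n\big((Y-\hat b_k\bar\xi_k)(\xi_k+D_k)\big).
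\]
Since $P_n((Y-\hat b_k\bar\xi_k)\xi_k)=0$, this becomes
\begin{equation}\label{ident}
u_k=\frac{c_k}{\hat c_k}\Big\{\sqrt n\,P_nZ_k-(\hat b_k-b_k)\sqrt n\,P_n(\bar\xi_kD_k)\Big\}.
\end{equation}
Put $y_k=\sqrt nP_nZ_k$ and $A_k=|y_k|+\sqrt n|P_n(\bar\xi_kD_k)|$. Then $|u_k-y_k|\le Ch_kA_k$, and $\|A_k\|_3^2\le C(a_k+n|\theta_k|^2)$ by \eqref{ros}. Lemma \ref{le:pert} applies with $u'=v$ and $y'=S+\mu$. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr:gram}}

In this proof, subscripts $i,j,l$ number the observations, and $\Delta\le1$. Let $B_j=\xi_j\xi_j^*-I$, so that $H=n^{-1}\sum_jB_j$. By Lemmas \ref{le:bessel} and \ref{le:sigma},
\begin{equation}\label{qform}
\|\xi^*\Sigma\xi\|_{3/2}\le C\sqrt K\,t .
\end{equation}

\emph{The operator norm.} Let $\tilde\xi=\xi I\{|\xi|^2\le n\}$. Both $P(\tilde\xi_j\ne\xi_j\text{ for some }j)$ and $\|I-E\tilde\xi\tilde\xi^*\|_{op}$ are at most $n^{-2}E|\xi|^6\le C\Delta^2$. Put $\tilde B=\tilde\xi\tilde\xi^*-E\tilde\xi\tilde\xi^*$. For Hermitian matrices $\tr(ABAB)\le\tr(A^2B^2)$, so
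\[
E\tr\Big(\sum_j\tilde B_j\Big)^4\le nE\tr\tilde B^4+3n^2\|E\tilde B^2\|_{HS}^2 .
\]
Here $E\tr\tilde B^4\le16E|\tilde\xi|^8\le16nE|\xi|^6\le CnK^3$. Moreover $0\preceq E\tilde B^2\preceq E[|\xi|^2\xi\xi^*]$, and Lemma \ref{le:bessel} bounds the Hilbert--Schmidt norm of the last matrix by $CK^{3/2}$. Hence $E\|n^{-1}\sum_j\tilde B_j\|_{op}^4\le C\Delta^2$, and $\|H\|_{op}=o_P(1)$.

\emph{The vector $HS$.} With $F_j=B_jZ_j^0$,
\[
HS=n^{-3/2}\sum_jF_j+n^{-3/2}\sum_{j\ne l}B_jZ_l^0 .
\]
We have $EF_1=E[\xi\,(\xi^*Z^0)]$. Bessel's inequality and \eqref{mom} give
\[
|EF_1|^2\le E|\xi^*Z^0|^2\le CK^{3/2}t,\qquad \|F_1\|_{3/2}\le\big\||\xi|^2+1\big\|_3\|Z^0\|_3\le CK^{5/4}\sqrt t .
\]
By \eqref{vbe}, for every $J\subset\{1,\dots,n\}$ the vector $F_J=n^{-3/2}\sum_{j\in J}F_j$ satisfies
\begin{equation}\label{FJ}
E|F_J|\le C(\Delta^{1/2}+\Delta^{5/6})\sqrt t .
\end{equation}
In the second sum, two terms are orthogonal unless they involve the same pair of observations. Since $|B_1z|^2=(|\xi_1|^2-2)|\xi_1^*z|^2+|z|^2$, its second moment is at most
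\[
\frac2nE|B_1Z_2^0|^2\le\frac2nE\big[|\xi|^2\,\xi^*\Sigma\xi\big]\le C\Delta t
\]
by \eqref{mom} and \eqref{qform}. Thus $|HS|^2=o_P(t)$.

\emph{The form $S^*HS$.} Write
\[
S^*HS=n^{-2}\sum_{i,j,l}Z_i^{0*}B_jZ_l^0=Q_1+2Q_2+Q_3+Q_4,
\]
where $Q_1,\dots,Q_4$ collect the terms with $i=j=l$, with $i=j\ne l$, with $i=l\ne j$, and with three distinct indices. First,
\[
E|Q_1|\le n^{-1}E\big[(|\xi|^2+1)|Z^0|^2\big]\le C\Delta t .
\]
For the other terms we use the standard decoupling by a random partition. For $J\subset\{1,\dots,n\}$ let
\[
H_J=\frac1n\sum_{j\in J}B_j,\qquad S_J=\frac1{\sqrt n}\sum_{l\notin J}Z_l^0,\qquad \Sigma_J=\frac1n\sum_{l\notin J}Z_l^0Z_l^{0*}.
\]
Averaged over all $2^n$ subsets $J$, the quantities $F_J^*S_J$, $\tr(H_J\Sigma_J)$ and $S_J^*H_JS_J$ equal $Q_2/4$, $Q_3/4$ and $Q_3/4+Q_4/8$. It therefore suffices to bound their $L^1$-norms uniformly in $J$. By independence and \eqref{FJ},
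\[
E|F_J^*S_J|\le\|\Sigma\|_{op}^{1/2}E|F_J|\le C\Delta^{1/2}t .
\]

Now let $A$ be $\Sigma_J$ or $S_JS_J^*$, and let $\xi$ be independent of the sample. Applying \eqref{vbe} conditionally on $A$ gives
\[
\|\tr(H_JA)\|_{3/2}\le Cn^{-1/3}\|\xi^*A\xi\|_{3/2}.
\]
For $A=\Sigma_J$, Lemma \ref{le:bessel}, \eqref{vbe} and \eqref{mom} yield
\[
\|\xi^*A\xi\|_{3/2}\le C\sqrt K\,\big\|\,\|\Sigma_J\|_{HS}\big\|_{3/2}\le C\sqrt K\,(t+n^{-1/3}\sqrt K\,t)\le C\sqrt K\,t .
\]
For $A=S_JS_J^*$, apply \eqref{ros} conditionally on $\xi$ to get
\[
\|\xi^*A\xi\|_{3/2}=\|\xi^*S_J\|_3^2\le C\|\xi^*\Sigma\xi\|_{3/2}+Cn^{-1/3}\|\xi^*Z_1^0\|_3^2\le C\sqrt K\,t .
\]
The last step uses \eqref{qform} and $\|\xi^*Z_1^0\|_3^2\le\eta\sqrt K\||Z^0|^2\|_{3/2}\le CKt$, which is Lemma \ref{le:bessel} applied conditionally on $Z_1^0$. In both cases $\|\tr(H_JA)\|_{3/2}\le C\Delta^{1/3}t$. Altogether $E|S^*HS|\le C\Delta^{1/3}t$. \hfill$\Box$

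\subsection{Proof of Proposition \ref{pr:gauss}}

We use Lindeberg's replacement method; compare \cite[Theorem 2.2 and Corollary 2.6]{XZW} for $m=0$. Let
\[
Q(z_1,\dots,z_n)=\frac1n\sum_{i\ne j}z_i^*z_j+\frac2{\sqrt n}\sum_im^*z_i .
\]
Let $Q^Z$ be its value at the $n$ observations of $Z^0$, and $Q^G$ its value at $n$ independent copies of $G$. Represent $G$ as $n^{-1/2}$ times the sum of these copies. By \eqref{lln},
\[
|S+m|^2=Q^Z+\tr\Sigma+|m|^2+o_P(t),\qquad|G+m|^2=Q^G+\tr\Sigma+|m|^2+o_P(t).
\]

As a function of $z_i$, $Q$ is a constant plus $2n^{-1/2}z_i^*(L_i+m)$, where $L_i=n^{-1/2}\sum_{j\ne i}z_j$. Let $\psi$ be bounded with three bounded derivatives. Replace the arguments of $Q$ one at a time and expand $\psi((Q-x)/t)$ to second order. The terms of order at most two cancel in expectation, because $Z^0$ and $G$ have the same mean and covariance. Bounding the remainders by \eqref{ros}, conditionally on $z_i$, gives
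\begin{multline}\label{lind}
\sup_x\Big|E\psi\Big(\frac{Q^Z-x}t\Big)-E\psi\Big(\frac{Q^G-x}t\Big)\Big|\\
\le\frac{C\|\psi'''\|_\infty}{\sqrt n\,t^3}\max_{z,z'}\Big\{E(z^*\Sigma z)^{3/2}+E|z^*m|^3+\frac{E|z^*z'|^3}{\sqrt n}\Big\}.
\end{multline}
Here $z$ and $z'$ are independent, and each is distributed as $Z^0$ or $G$. By \eqref{mom}, $E|z|^3\le CK^{3/4}t^{3/2}$. Since $\|\Sigma\|_{op}+|m|^2=O(t)$, the right side of \eqref{lind} is $O(\Delta^{1/2}+\Delta)$.

Finally, approximate the indicator of a half-line from above and below by functions $\psi$ that differ from it only on an interval of length $\delta$. By Lemma \ref{le:chi}(a), the upper limit of the Kolmogorov distance is at most $C\sqrt\delta$. Let $\delta\to0$. \hfill$\Box$

\section{Proof of Theorem \ref{th:boot}}\label{ap:D}

On $\Omega$, for $k\in\Kh$, direct calculation gives
\[
\hat Z_k=\sqrt{\frac{\hat x_k}{x_k}}\,\frac{c_k}{\hat c_k}\,\big\{e_k-(\hat b_k-b_k)\bar\xi_k\big\}\Big\{D_k-\frac{P_n(\bar\xi_kD_k)}{P_n|\xi_k|^2}\xi_k\Big\},
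\]
where the observation index is suppressed. We use this formula to define $\hat Z_k$ for all $k\in\K_n^+$. The coefficient of $\xi_k$ in the last bracket is at most $2\sqrt{a_k}h_k$ in modulus. In the norm $|f|_n=(P_n|f|^2)^{1/2}$ we therefore have $|Z_k|_n\le A_k$ and $|\hat Z_k-Z_k|_n\le Ch_kA_k$, where
\[
A_k=\Big|(1+|e_k|+|\xi_k|)\big(|D_k|+\sqrt{a_k}(1+|\xi_k|)\big)\Big|_n,\qquad\|A_k\|_3\le C\sqrt{a_k}.
\]

Let $\hat{\mathbf Z}$ and $\mathbf Z$ be the $K\times n$ matrices with entries $n^{-1/2}\hat Z_{i,k}I\{k\in\Kh\}$ and $n^{-1/2}Z_{i,k}I\{k\in\K_n\}$. Put $\hat\Sigma=\hat{\mathbf Z}\hat{\mathbf Z}^*$ and $\tilde\Sigma=\mathbf Z\mathbf Z^*=P_nZZ^*$. Lemma \ref{le:pert} shows that
\[
\|\hat{\mathbf Z}-\mathbf Z\|_{HS}^2=o_P(r),\qquad\tr\hat\Sigma-\tr\tilde\Sigma=o_P(r).
\]
By \eqref{lln} and $EZZ^*=\Sigma+\mu\mu^*/n$, both the trace and the Hilbert--Schmidt norm of $\tilde\Sigma-\Sigma$ are $o_P(r)$. Moreover,
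\[
\|\hat\Sigma-\tilde\Sigma\|_{HS}\le2\|\tilde\Sigma\|_{op}^{1/2}\|\hat{\mathbf Z}-\mathbf Z\|_{HS}+\|\hat{\mathbf Z}-\mathbf Z\|_{HS}^2=o_P(r).
\]
Hence
\begin{equation}\label{sighat}
|\tr\hat\Sigma-\tr\Sigma|+\|\hat\Sigma-\Sigma\|_{HS}=o_P(r).
\end{equation}

(a) Let $\hat\varsigma_j$ and $\varsigma_j$ be the ordered eigenvalues of $\hat\Sigma$ and $\Sigma$. Under $P^*$, $nT_n^*$ has the law of $\sum_j\hat\varsigma_jg_j^2$, while $|G|^2$ has the law of $\sum_j\varsigma_jg_j^2$. The Hoffman--Wielandt inequality states that $\sum_j(\hat\varsigma_j-\varsigma_j)^2\le\|\hat\Sigma-\Sigma\|_{HS}^2$. So the conditional mean square difference of the two sums is at most
\[
(\tr\hat\Sigma-\tr\Sigma)^2+2\|\hat\Sigma-\Sigma\|_{HS}^2=o_P(t^2).
\]
Lemma \ref{le:chi}(a) now gives the first assertion. The limit laws in Lemma \ref{le:chi}(b) have unique quantiles, so a subsequence argument yields $nq^*_{1-\gamma}=q_n+o_P(t)$. The second assertion follows from \eqref{approx} and Lemma \ref{le:chi}(a).

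(b) Proposition \ref{pr:gauss} with $m=0$ gives $|S|^2=\tr\Sigma+O_P(t)$. Also $\mu^*S=O_P(|\mu|\sqrt t)$. By \eqref{expansion},
\[
nT_n=\tr\Sigma+|\mu|^2(1+o_P(1)).
\]
On the other hand, Chebyshev's inequality and \eqref{sighat} give
\[
nq^*_{1-\gamma}\le\tr\hat\Sigma+\sqrt{2/\gamma}\,\|\hat\Sigma\|_{HS}=\tr\Sigma+o_P(|\mu|^2).
\]
So the test rejects with probability tending to one. \hfill$\Box$

\section{Remaining proofs}

\subsection{Proof of Proposition \ref{pr:suff}}

Constants may depend on the model here.

(a) We have $\alpha N\le\sum_kx_k\min\{1,\alpha/\lambda_k\}$, which tends to zero by dominated convergence. The rest follows from \eqref{KN}.

(b) Write $t(y)$, $p_k(y)$ and $M(y)$ for the values at $\alpha e^y$, and let $y_k=\log(\ell_k/\alpha)$. The function $t(\cdot)$ is nonincreasing. For large $n$, we have $t(1)>0$, and $t(y)\le n$ for $y\ge-\log2$ by \eqref{KN}. Every positive value of $t(\cdot)$ is at least $a_{k_0}$, where $k_0$ maximizes $\ell_k$ among the $k$ with $a_k>0$.

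Choose $\delta=\delta_n$ with $N/(n\delta^2)\to0$ and $\delta\log n\to0$. Then
\[
\int_0^1\log\frac{t(y-\delta)}{t(y)}\,dy\le\delta\log\frac{t(-\delta)}{t(1)}\le C\delta\log n\to0 .
\]
Hence $t(y-\delta)\le2t(y)$ outside a subset of $[0,1]$ of measure $o(1)$. For these $y$, splitting the sum according to whether $|y_k-y|>\delta$ gives
\[
M(y)\le\frac{2N}{n\delta^2}+2\sum_{k\in\K_n^+}\frac{a_k}{t(y_k)}p_k(y).
\]
Order the frequencies by decreasing $\ell_k$. Then $t(y_k)^2$ is at least the partial sum of the $a_l^2$ up to and including $k$. Comparison with $\int dx/x$ gives $\sum_{\K_n^+}a_k^2/t(y_k)^2\le C\log n$. Since $\int_{\mathbb R}p_k(y)\,dy=\pi\epsilon_k$, the Cauchy--Schwarz inequality bounds the integral of the sum in the last display by $C\sqrt{N\log n/n}\to0$.

(c) For large $k<k'$ we have $\ell_{k'}\le(k/k')^c\ell_k$. Therefore $\#\K_n\asymp K$, $t\asymp K^{a+1/2}$ and $K^{a+1}\le CN$. On $\K_n^+$ we get $a_k/t\le CK^{-1/2}$ and $\epsilon_k^2\le CN/(nK)$. Apart from a bounded number of them, the points $\log\ell_k$ with $0<k\in\K_n^+$ are at least $c/K$ apart. Thus $\sum_{\K_n^+}p_k\le C(1+K\max_{\K_n^+}\epsilon_k)$, and $M_n\le C(K^{-1/2}+\sqrt{N/n})\to0$.

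(d) By Bessel's inequality, $|\mu|^2/n\to\sum_k|\theta_k|^2\in(0,\sigma^2]$, while $t\le2N=o(n)$. Hence $M_n\le CN/n+C\sum_k|\theta_k|^2p_k$. This tends to zero, because $p_k\le1$ and $p_k\to0$ for each $k$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:diag}}

We have $n\tilde T_n=\sum_k(\hat x_k/x_k)|v_k|^2$. The proof of Proposition \ref{pr:lin} applies to $\sqrt{\hat x_k/x_k}\,u_k$ in place of $u_k$. This gives \eqref{expansion} without Proposition \ref{pr:gram}. Elsewhere, the condition $\Delta\to0$ was used only in \eqref{lln} and \eqref{lind}.

With eight moments, $\||z|^2\|_2\le C\sqrt K\,t$ for $z\in\{Z,Z^0,G\}$. A variance computation then replaces the right side of \eqref{lln} by $C\sqrt{K/n}\,t$. In \eqref{lind} use $E|f|^3\le\|f\|_2\|f\|_4^2$ for $f=(z^*\Sigma z)^{1/2}$, $f=z^*m$ and $f=z^*z'$. In all three cases $\|f\|_2=O(t)$. In the first two, $\|f\|_4^2=O(\sqrt K\,t^2)$, and in the third, $\|f\|_4^2=O(Kt^2)$. So the right side of \eqref{lind} is $O(\sqrt{K/n}+K/n)$. Finally $K\le2N=o(n)$. \hfill$\Box$

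\subsection{Proof of Proposition \ref{pr:mean}}

The centered data do not depend on the means, so we may assume that these are zero. Every average $P_n(fg)$ is now replaced by $P_n(fg)-P_nf\,P_ng$. The proof of \eqref{false} is unaffected. Let
\[
h_k'=\sqrt{1+a_k}\,\big(|P_ne_k|+|P_n\xi_k|+|P_nD_k|/\sqrt{a_k}\big).
\]
By \eqref{ros}, $\|h_k'\|_6\le C\epsilon_k$. Centering changes each of the four terms of $h_k$ by at most $h_k'^2$, and $4h_k'^2\le h_k'$ when $h_k'\le1/4$. So Lemmas \ref{le:event} and \ref{le:pert} hold with $h_k+h_k'$ in place of $h_k$.

In \eqref{ident}, the terms $\sqrt nP_nZ_k$ and $\sqrt nP_n(\bar\xi_kD_k)$ change by at most $h_k'\sqrt n|P_nD_k|$. It suffices to add $\sqrt n|P_nD_k|$ to $A_k$ there. In Appendix \ref{ap:D}, the variables $e_k$, $\xi_k$ and $D_k/\sqrt{a_k}$ change by at most $h_k'$, which the choice of $A_k$ already covers.

Finally, $nT_n$ contains the additional term $-|(P_n\xi)^*v|^2$. We have $E|P_n\xi|^2=K/n$. Separating diagonal and off-diagonal terms gives
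\[
E|(P_n\xi)^*S|\le n^{-1/2}E|\xi^*Z^0|+(2\tr\Sigma/n)^{1/2}\le C\sqrt{\Delta t}.
\]
Since $|v-S|^2=O_P(r)$, the additional term is $o_P(r)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:sharp} and Proposition \ref{pr:old}}

For (a)--(c), let $\mathcal B_0=\{0\}$ and $\mathcal B_j=\{k:2^{j-1}\le|k|<2^j\}$, so that $\#\mathcal B_j=2^j$. Fix $\tau>1$ and put $x_k=2^{-\tau j}$ on $\mathcal B_j$. Given centered sequences $(\xi_k)$ and $(D_k)$ satisfying \eqref{orth} with $a_k=1$, define
\[
X=\sum_k\sqrt{x_k}\,\xi_k\phi_k,\qquad W=\sum_k\sqrt{x_k}\,(\xi_k+D_k)\phi_k .
\]
Then $c_k=x_k$, $w_k=2x_k$ and $\ell_k=\lambda_k=x_k/2$, and $D_k$ has its previous meaning. For $m=m_n\to\infty$ consider
\begin{equation}\label{alpha}
\alpha=\tfrac12\,2^{-\tau(m+1/2)} .
\end{equation}
Then $\K_n=\bigcup_{j\le m}\mathcal B_j$, $d=2^{m+1}-1$, $N=O(d)$ and $p_k=O(1/n)$ uniformly in $k$. So Assumption \ref{as:reg}(i),(iii) holds if $d=o(n)$.

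(a) Let $P(J=j)=2^{-3j/2}$ for $j\ge1$, and let $J=0$ with the remaining probability. Put $R_0=1$ and $R_j^2=j2^{j/2}$. Then $ER_J^p<\infty$ for every $p<6$. Let $\xi_0=\rho R_J/\|R_J\|_2$ with an independent random sign $\rho$, and let $(\xi_k)_{k\ne0}$ be an independent standard Gaussian sequence. Take $\beta=\phi_0$, so that $Y=\xi_0+U$.

Let $\iota_j$ be the unit vector with all entries $2^{-j/2}$ on $\mathcal B_j$. Given $(J,\xi,U)$, let the blocks of $(D_k)$ be independent centered Gaussian vectors, with $\Var D_0=1$ and covariance
\[
I+\big(2^{3j/2}I\{J=j\}-1\big)\iota_j\iota_j^*\quad\text{on }\mathcal B_j,\ j\ge1 .
\]
Then \eqref{orth} holds with $a_k=1$. For $k\in\mathcal B_j$ we have $E(|D_k|^2\mid J)\le1+2^{j/2}I\{J=j\}$, and so $\sup_kE|D_k|^6<\infty$.

Here $Z_0=UD_0$ and $Z_k=YD_k$ for $k\ne0$. Hence $\Sigma$ has the eigenvalues $\varsigma_j=1+R_j^2/ER_J^2$ with eigenvectors $\iota_j$, $1\le j\le m$, and all its other eigenvalues are at most 2. As $m\to\infty$, we have $d=o(\varsigma_m^2)$ and $\varsigma_{m-i}/\varsigma_m\to2^{-i/2}$, and these ratios are dominated by $C2^{-i/2}$. Therefore
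\begin{equation}\label{nonnormal}
\frac{|G|^2-\tr\Sigma}{\varsigma_m}\Dto\sum_{i\ge0}2^{-i/2}(g_i^2-1).
\end{equation}

Now fix $m$ in \eqref{alpha} and let $n\to\infty$. Fourth moments are bounded, so \eqref{false} and the law of large numbers give $P(\Kh=\K_n)\to1$. By \eqref{ident} and the finite-dimensional central limit theorem, $nT_n\Dto|G|^2$. If $m_n\to\infty$ slowly enough, then \eqref{approx} still holds, and so do Assumption \ref{as:reg} and $n\alpha^2\to\infty$. The limit in \eqref{nonnormal} is nondegenerate and not normal, so convergence of types proves (a).

(b) Choose $1<\tau<3/(2\vartheta)$ and use \eqref{alpha} with $2^m\asymp n^{2/3}$. Then $n\alpha^\vartheta\to\infty$. Let $\beta=0$, let $(\xi_k)$ be standard Gaussian, and let $D_k=\rho\xi_k$ with one independent random sign $\rho$. Restrict all vectors to $\K_n$. Then $Z=\rho U\xi$ and $\Sigma=I$.

By Lemma \ref{le:event}, $P(\Kh=\K_n)\to1$. On $\Omega\cap\{\Kh=\K_n\}$, \eqref{ident} gives $|v-S|^2\le C\sum_{\K_n}h_k^2A_k^2$. By H\"older's inequality this is $O_P(d/n)$.

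Let $\hat R=P_n\xi\xi^*$. With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $n\times d$ matrix are within $\sqrt d+x$ of $\sqrt n$, see \cite[Theorem II.13]{DS01}. Hence $\|\hat R-I\|_{op}=o_P(1)$ and $E\|\hat R\|_{op}^3=O(1)$. It follows that
\[
nT_n=S^*\hat RS+O_P(d/\sqrt n)=S^*\hat RS+o_P(\sqrt d).
\]
Given the regressors, $S\sim\N(0,\hat R)$. So $S^*\hat RS$ is conditionally a sum of $d$ independent chi-square variables, with weights that tend to one uniformly and sum to $\tr\hat R^2$. Therefore
\[
(S^*\hat RS-\tr\hat R^2)/\sqrt{2d}\Dto\N(0,1).
\]
A direct computation gives $E\tr\hat R^2=d+d(d+1)/n$. The Gaussian Poincar\'e inequality gives $\Var\tr\hat R^2\le16n^{-1}E\tr\hat R^3=O(d/n)$. This proves (b).

(c) Let $\beta=0$, and let $(\xi_k)$ and $(D_k)$ be independent standard Gaussian sequences. Instead of \eqref{alpha} take $\alpha=\frac122^{-\tau m}$. The set $\K_n$ and the bound $N=O(d)$ are unchanged, but now $\ell_k=\alpha$ on $\mathcal B_m$.

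Fix $m$ and let $n\to\infty$. With probability tending to one, $\Kh$ contains the blocks with $j<m$ and misses those with $j>m$. The events $\{k\in\Kh\}$ with $0<k\in\mathcal B_m$ are independent. Their probabilities tend to $1/2$, because $\sqrt n(\hat\ell_k-\ell_k)$ has a nondegenerate centered normal limit by the delta method. Given the regressors and instruments, $S\sim\N(0,P_nDD^*)$, and $P_nDD^*\to I$. By \eqref{ident}, $nT_n$ therefore converges in distribution to a chi-square variable with
\[
2^m-1+2\operatorname{Bin}(2^{m-1},1/2)
\]
degrees of freedom. Divided by $d$, this variable tends to $3/4$ in probability as $m\to\infty$. Letting $m_n\to\infty$ slowly enough proves (c).

This model also proves Proposition \ref{pr:old}. Since $\beta=0$ and $\sum_kx_k^2/\lambda_k<\infty$, both series in \cite[Theorem 2.1]{DBJ} converge. The other hypotheses of that theorem hold for both choices of $\alpha$ if $m_n\to\infty$ slowly enough. With \eqref{alpha}, Corollary \ref{co:indep} gives the limit $\N(0,2\mathfrak V)$. With $\alpha=\frac122^{-\tau m}$, the left side of \eqref{old} equals $(nT_n-d)/\sqrt d$, which tends to $-\infty$ by (c).

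(d) This is the weak instrument effect of \cite{StSt97}. Let $(X,W)$ be Gaussian, $\beta=0$, $\alpha=n^{-2}$, $x_0=w_0=1$ and $c_0=n^{-1/2}$. For $k\ne0$ let $x_k=w_k=2c_k=n^{-3}k^{-2}$. For large $n$ we have $\K_n^+=\{0\}$, $N=n+o(1)$ and $M_n=(1+\log^2n)^{-1}$.

The pair $\sqrt n\,(P_n(U[W]_0),\hat c_0)$ converges in distribution to $(g_1,1+g_2)$. Also $P(\hat w_k\ge\alpha\text{ for some }k\ne0)\le\sum_{k\ne0}w_k/\alpha\to0$. Hence $P(\Kh=\{0\})\to1$ and $T_n\Dto g_1^2/(1+g_2)^2$, whereas $|G|^2/n\Dto g_1^2$. \hfill$\Box$

\end{document}
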